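# Orthogonal Instruments Count Twice: Sharp Rates for Structural Parameters with Nonlinear Conditional Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the rate conditions for debiased GMM with orthogonal instrumental variables (OR-IVs) can be weakened when residuals depend nonlinearly on the value of an unknown function of endogenous variables. Residuals and instruments are bounded, and conditional means have three bounded derivatives. Let $\delta$ be the $L^3$ error of the first step, $w$ its projected error, $\varepsilon$ the error of the OR-IV, and $w^*$ the residual of the OR-IV equation at the estimates. Debiased GMM converges at the rate $n^{-1/2}+\delta^3+\operatorname{med}\{\varepsilon w,\delta w^*,\delta^2\}$. In a partially linear median IV model, no estimator does better in the worst case given these four bounds. The usual $n^{-1/4}$ requirement can therefore fall to $n^{-1/6}$, and no further. When the nuisance functions lie in known classes of limited complexity, we construct an estimator with a cubic remainder by making the first step solve the OR-IV equation. We then study median IV with a scalar nonparametric regressor, smoothness $s>1$, ill-posedness of degree $a>1$ under link conditions, and an unknown smooth OR-IV. There the minimax rate is $n^{-\min\{1/2,\,3s/(2s+2a+1)\}}$ up to logarithms. Under severe ill-posedness it is logarithmic. With a known OR-IV of order $k$ and $2k+1$ derivatives, the 3 becomes $2k+1$.

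**Keywords:** Conditional Moment Restrictions; Debiased Inference; Minimax Lower Bounds.

**JEL classification:** C14; C26; C36.

## 1. Introduction

Many structural models restrict the conditional mean of a residual that contains a finite-dimensional parameter $\theta_0$ and an unknown function $\eta_0$. Such conditional moment restrictions (CMRs) are hardest to handle when $\eta_0$ has an endogenous argument and enters the residual nonlinearly. Quantile instrumental variable regression is the leading case.

Argañaraz (2025) develops a debiased GMM estimator (DGMM) for general CMRs. It multiplies the residuals by estimated OR-IVs, which make the moment insensitive to $\eta$ to first order. If $\delta$ and $\varepsilon$ are the errors of the estimated function and of the estimated OR-IV, the theory there requires

$$\delta^2=o(n^{-1/2})\qquad\text{and}\qquad \varepsilon\delta=o(n^{-1/2}).\tag{1.1}$$

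Under endogeneity the first condition is demanding, because recovering $\eta_0$ is an ill-posed problem. The error is much smaller after projection on the instruments, as that paper notes. The curvature of a nonlinear residual, however, acts on the unprojected error.

This paper finds how far (1.1) can be improved. We consider bounded residuals that depend on $\eta$ through its value $\eta(V)$ and have smooth conditional means. Our starting point is that the equation defining an OR-IV also restricts $\eta_0$. If the estimates satisfy it, the moment is flat at both the truth and the estimate, and the quadratic part of the bias cancels.

Our first result is an exact rate for black-box first steps. Measure $\delta$ in $L^3$, let $w$ be the projected error, and let $w^*$ be the residual of the OR-IV equation at the estimates. DGMM converges at the rate

$$n^{-1/2}+\delta^3+\operatorname{med}\{\varepsilon w,\ \delta w^*,\ \delta^2\}.\tag{1.2}$$

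For all small values of the four errors with $0<w\le\delta$, we construct first steps and median IV models for which no estimator improves on (1.2). Thus any two of the three products may be made small, whereas (1.1) singles out one pair. The term $\delta^3$ remains even if the OR-IV is known and the projected error is arbitrarily small.

Our second result is an estimator that enforces the cancellation. For nuisance functions in known classes that generate a Donsker class of moments, it replaces (1.1) by $\delta^2(\delta+\varepsilon)=o(n^{-1/2})$. This remainder is also sharp. If a known instrument is orthogonal to order $k$, and there are $2k+1$ derivatives, the remainder is $\delta^{2k+1}$ instead of the usual $\delta^{k+1}$.

Our third result takes no first step as given. We consider partially linear median IV with a scalar nonparametric regressor, smoothness $s>1$, link conditions of degree $a>1$, and an unknown OR-IV in a Sobolev ball. Root-$n$ estimation is possible if $s>a/2+1/4$ and impossible if $s<a/2+1/4$. At the usual rate $\delta=n^{-s/(2s+2a+1)}$, condition (1.1) asks for $s>a+1/2$, which is twice as much smoothness. Under severe ill-posedness the minimax rate is logarithmic, even with a known OR-IV.

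Section 2 reviews related work. Section 3 presents the running example, and Section 4 explains the main idea. Section 5 states the general setting. Section 6 proves (1.2) and its optimality, Section 7 introduces the new estimator, and Section 8 derives the minimax rates in the example. Section 9 concludes. All proofs are in the Appendix.

## 2. Related Literature

First, the paper builds on the literature on CMRs with unknown functions (Ai and Chen, 2003) and on debiased moments (Chernozhukov et al., 2022; Argañaraz, 2025). For nonlinear ill-posed models, Chen and Pouzo (2009, 2015) and Chen, Pouzo and Powell (2019) obtain asymptotic normality under conditions that make the second-order remainder negligible. We ask when such a condition is needed.

Second, it relates to lower bounds for black-box first steps, initiated by Balakrishnan, Kennedy and Wasserman (2023). Jin and Syrgkanis (2025) show that $n^{-1/2}+\varepsilon\delta+\delta^2$ is optimal for functionals of generalized regressions. This is the value of (1.2) at $w=\delta$ and $w^*=\varepsilon+\delta$, where the two additional errors carry no information. Their bound holds around general first steps, while ours uses a particular one. For linear inverse problems, the bias bound $\min\{\varepsilon w,\delta w^*\}$ is known (Chernozhukov, Newey and Singh, 2023; Bennett et al., 2023). Gu et al. (2026) and Hu and Simchi-Levi (2026) sharpen the product rate in the exogenous partially linear model by separating approximation from estimation error.

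Third, remainders can be reduced by constructing moments that are orthogonal to higher order (Mackey, Syrgkanis and Zadik, 2018; Bonhomme et al., 2026; Escanciano and Terschuur, 2026). Orthogonality of order $k$ then gives a remainder of order $k+1$. We keep the moment and change the first step, which gives order $2k+1$. Choosing nuisance estimates that make the gradient of an estimating function vanish appears in Vermeulen and Vansteelandt (2015). The cubic remainder from the trapezoidal rule underlies the dual-weighted residual method in numerical analysis (Becker and Rannacher, 2001). Our contribution is its statistical use and the matching lower bounds.

Lastly, Chen and Christensen (2018) and Breunig and Chen (2022) find the minimax rate for a quadratic functional in nonparametric IV. With a scalar regressor, its root-$n$ threshold is $s=a+1/4$. Their class does not require an OR-IV to exist at each of its members, and ours does. Our lower bounds borrow hidden random signs from Ritov and Bickel (1990) and moment matching from Lepski, Nemirovski and Spokoiny (1999).

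**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ the $L^p(P)$ norm, $\mathbb E_n$ the sample mean, and TV the total variation distance. For tuples, $\|\kappa\|_p^p=\sum_j\|\kappa_j\|_p^p$. Constants $c,C>0$ depend only on the fixed quantities in the assumptions. As usual, measurability of suprema and approximate minimizers is taken for granted. The minimax error over a set $\mathcal P$ of laws is

$$\mathfrak r_n(\mathcal P)=\inf\Big\{r:\ \sup_{P\in\mathcal P}P^n(|\hat\theta-\theta_0(P)|>r)\le \tfrac14\ \text{ for some estimator }\hat\theta\Big\}.$$

## 3. Median Instrumental Regression: A Motivating Example

EXAMPLE: We observe an outcome $Y$, regressors $D$ and $V$ that may both be endogenous, and instruments $Z$. With $|D|\le1$ and $|\theta_0|,|\eta_0|\le1/2$, the model is

$$\mathbb E\big[G(\theta_0D+\eta_0(V)-Y)-\tfrac12\,\big|\,Z\big]=0.\tag{3.1}$$

Here $G$ is the known distribution function of a symmetric law on $[-1/2,1/2]$ with variance $\varsigma^2$. The choice $G(x)=1\{x\ge0\}$ gives partially linear median IV. A smooth $G$ gives a smoothed version, whose residual has a known derivative, as required by the algorithm of Argañaraz (2025).

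Suppose that $\hat\eta-\eta_0$ oscillates rapidly with amplitude $\delta$. Conditioning on $Z$ nearly removes it. Its square has a mean of order $\delta^2$, which conditioning does not remove. That term can imitate a change in $\theta$. $\square$

## 4. Debiased Moments and Heuristics

Let $\phi(\tau)$ be the population moment at $\theta_0$, evaluated with the estimated OR-IV $\hat\kappa$ and the function $\eta_0+\tau(\hat\eta-\eta_0)$. Then $\phi(0)=0$, and $\phi(1)$ is the bias of the moment. It has three expansions:

$$\phi(1)=\phi'(0)+O(\delta^2),\qquad \phi(1)=\phi'(1)+O(\delta^2),\qquad \phi(1)=\tfrac12\{\phi'(0)+\phi'(1)\}+O(\delta^3).\tag{4.1}$$

The standard argument uses the first. The slope $\phi'(0)$ is small because $\hat\kappa$ is close to an OR-IV at $\eta_0$. The slope $\phi'(1)$ is small if $\hat\kappa$ is nearly an OR-IV at $\hat\eta$. The latter property is a moment restriction conditional on $V$, so it can be checked without inverting an operator.

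In an ill-posed model, many functions fit the CMRs almost equally well. Only those that admit an OR-IV can be the truth. Selecting among these makes the third expansion in (4.1) available.

## 5. General Setting

The data are $n$ iid copies of a vector $W$ that contains $V$ and $Z_1,\dots,Z_J$. Let $\Theta\subset\mathbb R^d$ and $\mathcal T\subset\mathbb R^{d'}$ be compact and convex, and let all functions $\eta$ take values in $\mathcal T$. The model is

$$\mathbb E[m_j(W,\theta_0,\eta_0(V))\mid Z_j]=0,\qquad j=1,\dots,J.\tag{5.1}$$

No relation among $V,Z_1,\dots,Z_J$ is imposed. An instrument is a tuple $\kappa=(\kappa_1,\dots,\kappa_J)$ with $\kappa_j(Z_j)\in\mathbb R^d$. Define

$$\psi(W,\theta,\eta,\kappa)=\sum_j m_j(W,\theta,\eta(V))\,\kappa_j(Z_j),\qquad \Psi=\mathbb E\psi,\qquad \hat\Psi=\mathbb E_n\psi .$$

Let $\mu_j(V,Z_j;\theta,t)=\mathbb E[m_j(W,\theta,t)\mid V,Z_j]$, and fix an integer $k\ge1$.

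**Assumption 1.** The residuals and all instruments considered are bounded by $C_0$. The partial derivatives of $\mu_j$ in $(\theta,t)$ up to order $2k+1$ are continuous and bounded by $C_0$.

The derivative of the CMRs at $(\theta_0,\eta)$ and its adjoint are

$$(S_\eta b)_j=\mathbb E[\partial_t\mu_j'\,b(V)\mid Z_j],\qquad S_\eta^*\kappa=\sum_j\mathbb E[\kappa_j\,\partial_t\mu_j'\mid V],$$

where $\partial_t\mu_j$ is evaluated at $(\theta_0,\eta(V))$. With $\langle\kappa,g\rangle=\sum_j\mathbb E[\kappa_jg_j]$, we have $\langle\kappa,S_\eta b\rangle=\mathbb E[(S^*_\eta\kappa)b]$.

An OR-IV is an instrument $\kappa_0$ with $S_{\eta_0}^*\kappa_0=0$. It has *order $k$* if $\sum_j\mathbb E[\kappa_{0j}\,\partial_t^\alpha\mu_j\mid V]=0$ at $(\theta_0,\eta_0(V))$ for all multi-indices with $1\le|\alpha|\le k$. An instrument $\kappa$ is *relevant* if

$$|\Psi(\theta,\eta_0,\kappa)|\ge|\theta-\theta_0|/C_0\qquad\text{for all }\theta\in\Theta .$$

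**Assumption 2.** $\kappa_0$ is a relevant OR-IV of order $k$.

**Assumption 3.** For all $j$, $\theta$, $t$ and $u>0$,

$$\mathbb E\Big[\sup_{|\theta'-\theta|+|t'-t|\le u}|m_j(W,\theta',t')-m_j(W,\theta,t)|^2\,\Big|\,V,Z_j\Big]\le C_0u .$$

Assumption 3 covers Lipschitz residuals and quantile residuals with a bounded conditional density. We write $\psi_0=\psi(W,\theta_0,\eta_0,\kappa_0)$, $\bar\psi_n=\mathbb E_n\psi_0$ and $\Upsilon=\partial_\theta\Psi(\theta_0,\eta_0,\kappa_0)$.

## 6. Asymptotic Properties of DGMM

In this section $k=1$. The first steps $\hat\eta$ and $\hat\kappa$ come from an independent sample and are treated as fixed. We assume

$$\|\hat\eta-\eta_0\|_3\le\delta,\qquad \|\hat\kappa-\kappa_0\|_2\le\varepsilon,\qquad \|S_{\eta_0}(\hat\eta-\eta_0)\|_2\le w,\qquad \|S^*_{\hat\eta}\hat\kappa\|_2\le w^*.\tag{6.1}$$

The last two bounds always hold with $w=C\delta$ and $w^*=C(\varepsilon+\delta)$, but under endogeneity they can be much smaller. The DGMM estimator $\hat\theta$ minimizes $|\hat\Psi(\theta,\hat\eta,\hat\kappa)|$ over $\Theta$ to within $1/n$. Put

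$$B=\delta^3+\operatorname{med}\{\varepsilon w,\ \delta w^*,\ \delta^2\}.$$

**Theorem 1.** *Let Assumptions 1–3 and (6.1) hold, with $\delta+\varepsilon\le c$. Then*

$$\mathbb E|\hat\theta-\theta_0|\le C(n^{-1/2}+B).$$

*If also $P$ and $\kappa_0$ are fixed, $\theta_0$ is interior, $\delta+\varepsilon\to0$ and $\sqrt nB\to0$, then*

$$\sqrt n(\hat\theta-\theta_0)=-\Upsilon^{-1}\sqrt n\,\bar\psi_n+o_p(1)\ \overset{d}{\to}\ N\big(0,\Upsilon^{-1}\mathbb E[\psi_0\psi_0']\,\Upsilon^{-1\prime}\big).\tag{6.2}$$

The next result shows that every term of this bound is needed.

**Theorem 2.** *Consider model (3.1) with any $G$. Let $V=(X,I)$ and $Z=(X,A,A')$, where $X\in[0,1]$ and $I,A,A'\in\{-1,1\}$. Take $\hat\eta=0$, $\hat\kappa=A$ and $C_0\ge8$. Let $\mathcal P$ be the set of laws under which (3.1) has a unique solution and Assumptions 1–3 and (6.1) hold. For all $n$, all $0<w\le\delta\le1/2$ and all $\varepsilon,w^*\in[0,1]$,*

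$$\mathfrak r_n(\mathcal P)\ge c\,(n^{-1/2}+B).$$

For small errors, then, (6.1) guarantees a root-$n$ estimator exactly when $\delta=O(n^{-1/6})$ and at least two of $\varepsilon w$, $\delta w^*$, $\delta^2$ are $O(n^{-1/2})$.

Two cases are instructive. If $w^*=\delta$, the minimax error is at least of order $\delta^2$, however small $\varepsilon$ and $w$ are. So a projected rate cannot by itself replace the first condition in (1.1). Argañaraz (2025, Assumption 13) assumes twice differentiability in the norm that measures the first step, and for the projected norm that assumption is a substantive one. If instead $\varepsilon=w^*=0$, the minimax error is of order $n^{-1/2}+\delta^3$.

## 7. The Algorithm

A generic first step gives no reason for $w^*$ to be smaller than $\delta$. We now choose $\eta$ and $\kappa$ together, so that the CMRs and the OR-IV equation both hold approximately.

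To allow nonsmooth residuals, we use finite differences. For a function $\phi$ on $[0,1]$, let $\mathsf D\phi$ collect the first $k$ derivatives at zero of the polynomial of degree at most $2k$ that interpolates $\phi$ at $0,\frac1{2k},\dots,1$. For $k=1$, this is $\mathsf D\phi=-3\phi(0)+4\phi(\frac12)-\phi(1)$.

**Step 0:** Choose sets $\Theta'\subseteq\Theta$, $\mathcal H$ and $\mathcal K$ of candidates for $\theta_0$, $\eta_0$ and $\kappa_0$. They may depend on the data. For example, intersect model classes with balls around preliminary estimates.

**Step 1:** Measure the violation of the CMRs by

$$\hat Q_1(\theta,\eta)=\sup_{\kappa'\in\mathcal K}|\hat\Psi(\theta,\eta,\kappa')|.$$

**Step 2:** Measure the violation of the OR-IV equation by

$$\hat Q_2(\theta,\eta,\kappa)=\sup_{\eta'\in\mathcal H}\big|\mathsf D\big[\tau\mapsto\hat\Psi(\theta,\eta+\tau(\eta'-\eta),\kappa)\big]\big|.$$

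**Step 3:** Let $(\tilde\theta,\tilde\eta,\tilde\kappa)$ minimize $\hat Q=\hat Q_1+\hat Q_2$ over $\Theta'\times\mathcal H\times\mathcal K$ to within $1/n$.

The error depends on two quantities. The first is the stochastic equicontinuity term

$$\zeta_n=\sup|\hat\Psi(\theta,\eta,\kappa)-\Psi(\theta,\eta,\kappa)-\bar\psi_n|,$$

where the supremum is over $\theta\in\Theta'$, $\kappa\in\mathcal K$ and $\eta$ on segments joining points of $\mathcal H$. The second is

$$\chi=\sup_{\eta\in\mathcal H,\,\kappa\in\mathcal K}\ \max_{1\le i\le k}\Big|\,\partial_\tau^i\Psi(\theta_0,\eta_0+\tau(\eta-\eta_0),\kappa)\big|_{\tau=0}\Big|.$$

It vanishes if $\mathcal K=\{\kappa_0\}$. For $k=1$ it equals $\sup|\langle\kappa-\kappa_0,S_{\eta_0}(\eta-\eta_0)\rangle|$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that $(\theta_0,\eta_0,\kappa_0)\in\Theta'\times\mathcal H\times\mathcal K$, that every instrument in the convex hull of $\mathcal K$ is relevant, and that $\|\eta-\eta_0\|_{2k+1}\le\delta\le c$ on $\mathcal H$. Let $\varepsilon=\sup_{\mathcal K}\|\kappa-\kappa_0\|_3$.*

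*i) For every such sample,*

$$|\tilde\theta-\theta_0|\le C\big(|\bar\psi_n|+\zeta_n+n^{-1}+\delta^{2k+1}+\chi\big).$$

*ii) Let $P$ and $\kappa_0$ be fixed. Suppose that, with probability approaching one, the conditions above hold and $\Theta'$ contains a ball about $\theta_0$ of radius $u_n$, where $\sqrt n\,u_n\to\infty$. If $\delta+\varepsilon=o_p(1)$ and $\zeta_n+\delta^{2k+1}+\chi=o_p(n^{-1/2})$, then $\tilde\theta$ satisfies (6.2).*

*iii) If $k=1$, both parts remain true with $\varepsilon\delta^2$ in place of $\chi$.*

Under Assumption 3, $\zeta_n=o_p(n^{-1/2})$ whenever the moment functions in its definition lie in a fixed Donsker class and the candidate sets shrink to the truth. Cross-fitted DGMM needs no such restriction. It is nevertheless compatible with very slow first steps, since ill-posedness makes estimation slow even in small classes. With it, and for $k=1$, condition (1.1) becomes $\delta^2(\delta+\varepsilon)=o(n^{-1/2})$.

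This remainder cannot be reduced, even when there are only two candidates.

**Proposition 4.** *Consider model (3.1) with any $G$, $k=1$ and $C_0\ge8$. For all $n$, $\delta\in(0,1/2]$ and $\varepsilon\in[0,1]$, there is a set $\mathcal P$ of two laws such that*

$$\mathfrak r_n(\mathcal P)\ge c\,\delta^2(\delta+\varepsilon).$$

*Each law has a unique solution and satisfies Assumptions 1–3. In supremum norm, their functions $\eta_0$ differ by $2\delta$ and their OR-IVs by $\varepsilon$. Every convex combination of the two OR-IVs is relevant under both laws.*

## 8. Minimax Rates in the Example

We now take $G(x)=1\{x\ge0\}$, $V\in[0,1]$ and $Z=(X,A)$, with $X\in[0,1]$ and $|A|\le1$. Let $h(\theta,\eta)$ denote the left side of (3.1) evaluated at $(\theta,\eta)$.

Fix $s>1$. Let $(e_{jl})$ be a periodized Daubechies wavelet basis of $L^2[0,1]$ with regularity above $s$. Level $j=-1$ is the constant function, and level $j\ge0$ has $2^j$ elements. Write $b_{jl}$ for the coefficients of a function $b$. The parameter space is the Hölder–Zygmund ball

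$$\mathcal H_s=\{\eta:\ |\eta_{jl}|\le c_s2^{-j(s+1/2)}\text{ for all }j,l\},$$

where $c_s$ is small enough that $|\eta|\le1/2$. Given a sequence $\lambda_j\downarrow0$, define

$$\|b\|_{\lambda,\rho}^2=\sum_{j,l}2^{-2j\rho}\lambda_j^2b_{jl}^2,\qquad [g]_\rho^2=(\mathbb E[Ag(Z)])^2+\sum_{j,l}2^{-2j\rho}\big(\mathbb E[e_{jl}(X)g(Z)]\big)^2 .$$

For $k=1$ the OR-IV is unknown, and is obtained by residualizing $A$ with a smooth function of $X$. For $k\ge2$ we take it as known. That is,

$$\mathcal K_1=\Big\{A-\gamma(X):\ \sum_{j,l}2^{2j}\gamma_{jl}^2\le1\Big\},\qquad \mathcal K_k=\{A\}\quad(k\ge2).$$

Let $\mathcal Q_k$ be the set of laws that satisfy (3.1) with $\eta_0\in\mathcal H_s$ and the following conditions.

**Assumption 4.**

i) $V$ and $X$ have densities bounded by $C_0$. On $[-1,1]$, the distribution function of $Y$ given $(D,V,Z)$ has $2k+1$ continuous derivatives bounded by $C_0$.

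ii) For all $\theta\in\Theta$, $\eta\in\mathcal H_s$ and $\rho\in\{1/2,1\}$,

$$\|\eta-\eta_0\|_{\lambda,\rho}\le C_0\,[h(\theta,\eta)]_\rho,\qquad [S_{\eta_0}(\eta-\eta_0)]_1\le C_0\,\|\eta-\eta_0\|_{\lambda,1}.$$

iii) $\mathcal K_k$ contains an OR-IV of order $k$, and all its elements are relevant.

Part ii) consists of link conditions in the sense of Chen and Reiss (2011), stated in two weak norms. They say that the CMR damps level $j$ by a factor of order $\lambda_j$. The first inequality concerns the nonlinear map, and the second concerns only its derivative at the truth. The operator is not assumed known.

**Theorem 5.** *Let $s>1$ and $k\ge1$, and let $C_0$ and then $n$ be sufficiently large.*

*i) If $\lambda_j=2^{-ja}$ with $a>1$, put $\beta=(2k+1)s/(2s+2a+1)$. Then*

$$c\Big\{n^{-1/2}+\frac{n^{-\beta}}{(\log n)^{2k+1}}\Big\}\le\mathfrak r_n(\mathcal Q_k)\le C\Big\{n^{-1/2}+\Big(\frac{\log n}{n}\Big)^{\beta}\Big\}.$$

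*ii) If $\lambda_j=\exp(-2^{ja})$ with $a>0$, then*

$$c(\log n)^{-(2k+1)s/a}\le\mathfrak r_n(\mathcal Q_k)\le C(\log n)^{-(2k+1)s/a}.$$

*The lower bounds hold even if the law of $(D,V,Z)$, the operator $S_{\eta_0}$ and the OR-IV are known. The lower bound in ii) holds even if the conditional distribution function of $Y$ is a polynomial on $[-1,1]$.*

In case i), root-$n$ estimation is possible if $s>(2a+1)/(4k)$ and impossible if $s<(2a+1)/(4k)$. At $\delta=n^{-s/(2s+2a+1)}$, the usual condition $\delta^{k+1}=o(n^{-1/2})$ requires $s>(2a+1)/(2k)$. The threshold is therefore halved at every order, within the range $s>1$.

In case ii) the minimax rate is not polynomial for any $k$. Yet under every law in the construction, the variance in (6.2) equals 16.

## 9. Final Remarks

In a nonlinear model, the existence of an OR-IV carries information about the unknown function. Under our conditions, using that information removes the quadratic remainder of debiased GMM. The cubic remainder that is left cannot be removed by any estimator.

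Several limitations remain.

- The first-step error is measured in $L^{2k+1}$ rather than $L^2$.
- The program in Section 7 is nonconvex, and we make no claim about computing it efficiently.
- Its guarantee depends on the existence of an OR-IV in $\mathcal K$. For $k\ge2$, the minimax result treats that OR-IV as known.
- Theorem 5 i) leaves a logarithmic gap, so the boundary case $\beta=1/2$ is open.
- The lower bound in Theorem 5 i) uses laws with only $2k+1$ uniformly bounded derivatives. We do not determine the mildly ill-posed exponent for smoother laws.

# Appendix

## A. Auxiliary Results

Let $\phi(\tau)=\Psi(\theta,\eta+\tau b,\kappa)$, where $\eta$ and $\eta+b$ take values in $\mathcal T$. Under Assumption 1, differentiation inside the expectation gives

$$|\phi^{(i)}(\tau)|\le C\sum_j\mathbb E\big[|\kappa_j|\,|b|^i\big],\qquad 1\le i\le2k+1.\tag{A.1}$$

For $i\le2k$, the same bound holds for $|\partial_\theta\phi^{(i)}(\tau)|$.

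**Lemma A.1.** *If $|\phi^{(2k+1)}|\le M$ on $[0,1]$, then*

$$|\mathsf D\phi-(\phi'(0),\dots,\phi^{(k)}(0))|\le CM,$$

$$|\phi(1)-\phi(0)|\le C\sum_{i=1}^k\big(|\phi^{(i)}(0)|+|\phi^{(i)}(1)|\big)+CM.$$

*If $k=1$, then also $|\phi(1)-\phi(0)-\frac12\{\phi'(0)+\phi'(1)\}|\le M/12$.*

**Proof of Lemma A.1:** Let $T$ be the Taylor polynomial of $\phi$ of degree $2k$ at zero. The function $\phi-T$ and its first $2k$ derivatives are bounded by $M$. It thus suffices to prove the first two claims for $T$, with $M=0$.

The first holds because $T$ is its own interpolant. For the second, $T'$ has degree at most $2k-1$. By Hermite interpolation, it is a fixed linear function of its derivatives of orders $0,\dots,k-1$ at the two endpoints. Hence so is $\int_0^1T'$. The last claim is the trapezoidal rule applied to $\phi'$. $\blacksquare$

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5). If a class $\mathcal F$ has envelope $F$ and $L^2(P)$ bracketing numbers $N_{[\,]}(x)$, then

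$$\Big(\mathbb E\sup_{f\in\mathcal F}n\,|(\mathbb E_n-\mathbb E)f|^2\Big)^{1/2}\le C\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(x)}\,dx.\tag{A.2}$$

All lower bounds use Le Cam's argument. Suppose that two priors on $\mathcal P$ each fix the value of $\theta_0$, that these values differ by $\Delta$, and that the two mixtures of $P^n$ are within $1/3$ in total variation. Then $\mathfrak r_n(\mathcal P)\ge\Delta/2$. Otherwise some test would have error probabilities summing to at most $1/2$, while the sum must be at least $2/3$.

**Lemma A.2.** *Fix a law for $(V,Z)$ in which a coordinate $A$ of $Z$ takes values $\pm1$. Let $g(v,z;t)$ be continuously differentiable in $t$. If $\varsigma=0$, put $\tilde g=g$. If $\varsigma>0$, require $g$ to be a polynomial in $t$ of degree at most three, and put $\tilde g=g-\frac12\varsigma^2\partial_t^2g$. Suppose that $|\tilde g|$ and $|\partial_t\tilde g|$ are at most $1/4$ for $|t|\le3/2$. Then there is a law $P_g$ with the given marginal and the following properties.*

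*i) The residual in (3.1) satisfies Assumption 3 with constant $1$, and*

$$\mu(V,Z;\theta,t)=\tfrac18\{2t+\theta A+g(V,Z;t)\}.$$

*ii) The law of $(Y,D)$ given $(V,Z)$ is affine in $g(V,Z;\cdot)$.*

*iii) If $g+r$ also meets the conditions, where $r=r(v,z)$, then $dP_{g+r}/dP_g=1+rU$. Here $U$ does not depend on $r$, $|U|\le4$ and $\mathbb E_g[U\mid V,Z]=0$. Consequently $\mathrm{TV}(P_{g+r}^n,P_g^n)\le\sqrt{8n}\,\|r\|_2$.*

**Proof of Lemma A.2:** Let $D$ equal $A$ or $0$ according to an independent fair coin. If $D=A$, let $Y$ be uniform on $[-2,2]$. If $D=0$, give $Y$ the density

$$p_g(y)=\frac14\begin{cases}1+2\tilde g(-3/2),&-2\le y<-3/2,\\ 1+\partial_t\tilde g(y),&|y|\le3/2,\\ 1-2\tilde g(3/2),&3/2<y\le2.\end{cases}$$

This density integrates to one, lies in $[1/8,3/8]$ and is affine in $g$. That proves ii).

On $[-3/2,3/2]$, the corresponding distribution function is $\frac12+\frac14\{y+\tilde g(y)\}$. Convolving a cubic $q$ with the law $G$ gives $q+\frac12\varsigma^2q''$, so convolving $\tilde g$ gives $g$. The residual therefore has conditional mean $\frac14\{t+g(t)\}$ if $D=0$, and $\frac14(\theta A+t)$ if $D=A$. Averaging gives the formula in i).

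Put $x=\theta D+t$. Since $G$ is monotone with values in $[0,1]$, the squared supremum in Assumption 3 is at most $G(x+u-Y)-G(x-u-Y)$. Its conditional mean is at most $3u/4$.

Part iii) holds with

$$U=1\{D=0\}\,\frac{1\{Y<-3/2\}-1\{Y>3/2\}}{2p_g(Y)}.$$

The $\chi^2$ divergence is then at most $16\|r\|_2^2$, and Pinsker's inequality gives the last claim. $\blacksquare$

## B. Proofs of Results in Section 6

**Proof of Theorem 1:** Put $b=\hat\eta-\eta_0$ and $\phi(\tau)=\Psi(\theta_0,\eta_0+\tau b,\hat\kappa)$. By (5.1), $\phi(0)=0$. Because $\kappa_0$ is an OR-IV,

$$|\phi'(0)|=|\langle\hat\kappa-\kappa_0,S_{\eta_0}b\rangle|\le\varepsilon w,\qquad |\phi'(1)|=|\mathbb E[(S^*_{\hat\eta}\hat\kappa)b]|\le\delta w^*.$$

By (A.1), $|\phi''|\le C\delta^2$ and $|\phi'''|\le C\delta^3$. Taylor's theorem and Lemma A.1 give the three expansions in (4.1). Hence

$$|\phi(1)|\le C\min\{\varepsilon w+\delta^2,\ \delta w^*+\delta^2,\ \varepsilon w+\delta w^*+\delta^3\}\le CB,$$

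since the smallest pairwise sum of three nonnegative numbers is at most twice their median.

The $\theta$-derivative of $\Psi(\theta,\hat\eta,\hat\kappa)-\Psi(\theta,\eta_0,\kappa_0)$ is $O(\delta+\varepsilon)$. Therefore

$$\Psi(\theta,\hat\eta,\hat\kappa)=\Psi(\theta,\eta_0,\kappa_0)+\phi(1)+O\big((\delta+\varepsilon)|\theta-\theta_0|\big).\tag{B.1}$$

Let $\xi_n=\sup_\theta|(\hat\Psi-\Psi)(\theta,\hat\eta,\hat\kappa)|$. By Assumption 3, a $u$-net of $\Theta$ gives brackets of size $C\sqrt u$. The bracketing numbers are thus polynomial in $1/x$, and (A.2) yields $\mathbb E\xi_n\le Cn^{-1/2}$. Comparing $\hat\theta$ with $\theta_0$ gives

$$|\Psi(\hat\theta,\hat\eta,\hat\kappa)|\le|\phi(1)|+2\xi_n+1/n.$$

Relevance and (B.1) prove the first claim when $\delta+\varepsilon$ is small.

For the second claim, relevance implies that $\Upsilon$ is nonsingular. Consider the functions $\psi(\cdot,\theta,\hat\eta,\hat\kappa)-\psi_0$ with $|\theta-\theta_0|\le n^{-1/4}$. By Assumption 3 they have an envelope $F$ with $\mathbb EF^2\le C(n^{-1/4}+\delta+\varepsilon^2)\to0$. By (A.2) and (B.1), at any random $\theta=\theta_0+O_p(n^{-1/2})$,

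$$\hat\Psi(\theta,\hat\eta,\hat\kappa)=\bar\psi_n+\Upsilon(\theta-\theta_0)+o_p(n^{-1/2}).$$

This is $o_p(n^{-1/2})$ at $\theta^*=\theta_0-\Upsilon^{-1}\bar\psi_n$, and hence also at $\hat\theta$. Solving for $\hat\theta$ gives (6.2). $\blacksquare$

**A design used in two proofs.** Let $X$ be uniform on $[0,1]$, and let $I,A,A'$ be uniform signs, all independent. Given polynomials $f_1,f_2,f_3$ of degree at most three, whose coefficients may depend on $X$, apply Lemma A.2 with

$$g=2\cdot1\{I=1\}\{Af_1(t)+A'f_2(t)+AA'f_3(t)\}.$$

Fix $c_1\in(0,1/4]$ so small that $|\tilde g|,|\partial_t\tilde g|\le1/8$ whenever all coefficients are at most $2c_1$ in absolute value. With $\eta_\pm=\eta(X,\pm1)$, the conditional mean of the residual given $Z$ is

$$\tfrac18\big\{\eta_++\eta_-+A[\theta+f_1(\eta_+)]+A'f_2(\eta_+)+AA'f_3(\eta_+)\big\}.\tag{B.2}$$

The functions $1,A,A',AA'$ are orthonormal given $X$. So (3.1) holds exactly when their four coefficients in (B.2) vanish almost surely.

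Every instrument $\kappa=A+\ell(X)A'$ has $\Psi(\theta,\eta_0,\kappa)=(\theta-\theta_0)/8$ and is thus relevant. Moreover,

$$S_\eta^*\kappa=\tfrac14\,1\{I=1\}\,\{f_1'(\eta_+)+\ell f_2'(\eta_+)\}.\tag{B.3}$$

**Proof of Theorem 2:** Let $M=\operatorname{med}\{\varepsilon w,\delta w^*,\delta^2\}$, and set

$$x=c_1\min\{\varepsilon w,M\},\qquad y=c_1\min\{\delta w^*,M\}.$$

At least two of the three numbers defining $M$ are at least $M$. Hence $x+y\ge c_1M$, and either $x=y$ or $M\le\delta^2$. In both cases $|x-y|\le c_1\delta^2$.

Divide $[0,1]$ into $N$ equal cells, and let $\sigma(X)\in\{-1,1\}$ be constant on each cell. Define $P_\sigma$ by $f_3=0$ and

$$f_1(t)=\sigma\Big(c_1t^3-\frac y\delta\,t\Big)+\frac{y-x-3c_1\delta^3}{2\delta^2}\,t^2,\qquad f_2(t)=\frac{c_1w}\delta\,(t-\sigma\delta).$$

All coefficients are at most $2c_1$ in absolute value. Direct calculation gives

$$f_1(\sigma\delta)=-\tfrac12(x+y+c_1\delta^3),\qquad f_1'(\sigma\delta)=-\sigma x/\delta .$$

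By (B.2), the unique solution of (3.1) is

$$\eta_0=\sigma\delta I,\qquad \theta_0=\tfrac12(x+y+c_1\delta^3)\ge\tfrac12c_1B.$$

This value of $\theta_0$ is the same for every $\sigma$. By (B.3), $\kappa_0=A+\sigma xA'/(c_1w)$ is an OR-IV.

We check (6.1). First, $|\hat\eta-\eta_0|=\delta$ and $|\hat\kappa-\kappa_0|\le\varepsilon$. Next,

$$S_{\eta_0}(\hat\eta-\eta_0)=\tfrac18(xA-\sigma c_1wA'),\qquad S^*_{\hat\eta}\hat\kappa=-\frac{\sigma y}{4\delta}\,1\{I=1\}.$$

These are bounded by $w$ and $w^*$, respectively. Thus $P_\sigma\in\mathcal P$.

Let $P_0$ be the law obtained by putting $\sigma=0$ in $f_1$ and $f_2$. Its unique solution is $(\theta_0,\eta_0)=(0,0)$. The instrument $A$ is an OR-IV, and all four errors vanish. So $P_0\in\mathcal P$.

Draw the $N$ signs independently and uniformly. Condition on $X_1,\dots,X_n$, and suppose that they fall in distinct cells. Since $g$ is affine in $\sigma$, Lemma A.2 ii) shows that the mixture of $P_\sigma^n$ then has the same conditional law as $P_0^n$. The total variation distance is therefore at most $n^2/(2N)$. Taking $N=2n^2$ gives $\mathfrak r_n(\mathcal P)\ge c_1B/4$.

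Finally, add $-\vartheta A$ to the function $g$ of $P_0$, where $\vartheta=1/(9\sqrt n)$. The new law has solution $(\vartheta,0)$ and again has zero errors. By Lemma A.2 iii), its $n$-fold product is within $1/3$ of $P_0^n$. Hence $\mathfrak r_n(\mathcal P)\ge\vartheta/2$. $\blacksquare$

## C. Proofs of Results in Section 7

**Proof of Theorem 3:** The operator $\mathsf D$ is a fixed linear combination of function values, and it annihilates constants. Replacing $\hat\Psi$ by $\Psi$ in $\hat Q_2$ therefore changes it by at most $C\zeta_n$.

*The criterion at the true nuisance functions.* For $\eta'\in\mathcal H$, consider $\tau\mapsto\Psi(\theta,\eta_0+\tau(\eta'-\eta_0),\kappa_0)$. Its first $k$ derivatives at zero vanish when $\theta=\theta_0$. By (A.1) they are $O(\delta|\theta-\theta_0|)$ in general, and the derivative of order $2k+1$ is $O(\delta^{2k+1})$. Lemma A.1 gives, for $\theta\in\Theta'$,

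$$\hat Q(\theta,\eta_0,\kappa_0)\le\sup_{\kappa\in\mathcal K}|\Psi(\theta,\eta_0,\kappa)+\bar\psi_n|+C\big(\zeta_n+\delta^{2k+1}+\delta|\theta-\theta_0|\big).\tag{C.1}$$

*The criterion at the estimate.* Let $\tilde Q=\hat Q(\tilde\theta,\tilde\eta,\tilde\kappa)$ and

$$\phi(\tau)=\Psi(\tilde\theta,\tilde\eta+\tau(\eta_0-\tilde\eta),\tilde\kappa).$$

The term $\hat Q_1$ gives $|\phi(0)+\bar\psi_n|\le\tilde Q+\zeta_n$. The term $\hat Q_2$ with $\eta'=\eta_0$, together with Lemma A.1, gives

$$|\phi^{(i)}(0)|\le C(\tilde Q+\zeta_n+\delta^{2k+1}),\qquad 1\le i\le k.$$

The definition of $\chi$ and (A.1) give

$$|\phi^{(i)}(1)|\le\chi+C\delta|\tilde\theta-\theta_0|,\qquad 1\le i\le k.$$

The second inequality of Lemma A.1 now yields, with $\bar\kappa=\tilde\kappa$,

$$|\Psi(\tilde\theta,\eta_0,\bar\kappa)+\bar\psi_n|\le C\big(\tilde Q+\zeta_n+\delta^{2k+1}+\chi+\delta|\tilde\theta-\theta_0|\big).\tag{C.2}$$

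*Part i).* Since $\Psi(\theta_0,\eta_0,\kappa)=0$ for all $\kappa$, (C.1) at $\theta_0$ gives

$$\tilde Q\le|\bar\psi_n|+C(\zeta_n+\delta^{2k+1})+1/n.$$

Insert this in (C.2) and use the relevance of $\bar\kappa$. For small $\delta$, the last term of (C.2) is absorbed by the left side.

*Part ii).* Part i) gives $\tilde\theta-\theta_0=O_p(n^{-1/2})$. Uniformly over the convex hull of $\mathcal K$,

$$\Psi(\theta,\eta_0,\kappa)=\Upsilon(\theta-\theta_0)+O\big((\varepsilon+|\theta-\theta_0|)\,|\theta-\theta_0|\big).$$

The point $\theta^*=\theta_0-\Upsilon^{-1}\bar\psi_n$ lies in $\Theta'$ with probability approaching one. Applying (C.1) at $\theta^*$ gives $\tilde Q=o_p(n^{-1/2})$. Then (C.2) gives $\Upsilon(\tilde\theta-\theta_0)+\bar\psi_n=o_p(n^{-1/2})$.

*Part iii).* Define $\phi_0$ like $\phi$, but with $\kappa_0$ in place of $\tilde\kappa$, and put $\varphi=\phi-\phi_0$. By (A.1) and Hölder's inequality, $|\varphi''|\le C\varepsilon\delta^2$. Hence

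$$\phi'(1)=\phi_0'(1)+\varphi(1)-\varphi(0)+O(\varepsilon\delta^2).$$

Insert this in the trapezoidal rule for $\phi$. With $\bar\phi=\phi-\varphi/2=(\phi+\phi_0)/2$, we obtain

$$\bar\phi(1)-\bar\phi(0)=\tfrac12\phi'(0)+\tfrac12\phi_0'(1)+O(\delta^3+\varepsilon\delta^2).$$

The slope $\phi'(0)$ was bounded above, and $|\phi_0'(1)|\le C\delta|\tilde\theta-\theta_0|$. Since both $\tilde\kappa$ and $\kappa_0$ lie in $\mathcal K$, we also have $|\bar\phi(0)+\bar\psi_n|\le\tilde Q+\zeta_n$.

Thus (C.2) holds with $\bar\kappa=(\tilde\kappa+\kappa_0)/2$ and with $\varepsilon\delta^2$ in place of $\chi$. The proofs of i) and ii) then apply unchanged. $\blacksquare$

**Proof of Proposition 4:** Use the design of Appendix B with a constant sign $\sigma=\pm1$, a small number $\iota>0$, and

$$f_1=c_1\big(\varepsilon\delta t+\delta^2t-t^3/3\big),\qquad f_2=c_1(t^2-\delta^2),\qquad f_3=\iota\,(t-\sigma\delta).$$

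By (B.2), the unique solution is

$$\eta_0=\sigma\delta I,\qquad \theta_0=-\sigma c_1\big(\varepsilon\delta^2+\tfrac23\delta^3\big).$$

We have $f_1'(\sigma\delta)=c_1\varepsilon\delta$ and $f_2'(\sigma\delta)=2c_1\sigma\delta$. By (B.3), $A-\sigma\varepsilon A'/2$ is an OR-IV. Relevance was checked in the design.

The two functions $g$ differ by a term that is constant in $t$ and at most $4\iota\delta$ in absolute value. For small $\iota$, Lemma A.2 iii) puts the two product laws within $1/3$ of each other. $\blacksquare$

## D. Proof of Theorem 5

Write $p=2k+1$. We use three standard facts about the basis (Giné and Nickl, 2016, Chapter 4).

- For every level, $\sum_l|e_{jl}|\le C2^{j/2}$.
- The supremum-norm entropy of $\mathcal H_s$ at radius $u$ is at most $Cu^{-1/s}$.
- For large $j$, level $j$ contains at least $c2^j$ functions $2^{j/2}e(2^j\cdot-l)$ with disjoint supports of length at most $C2^{-j}$, where $e$ is the mother wavelet.

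By the first fact, the series defining the elements of $\mathcal K_1$ converge uniformly and are uniformly bounded. Both $\mathcal H_s$ and $\mathcal K_k$ are convex. Assumption 4 implies Assumptions 1 and 2.

### D.1. Upper bound

*Step 1: Sampling errors.* Let $m_{\theta,\eta}$ denote the residual. Define

$$\nu_0=\sup_{\Theta\times\mathcal H_s}|(\mathbb E_n-\mathbb E)Am_{\theta,\eta}|,\qquad \nu_{jl}=\sup_{\Theta\times\mathcal H_s}|(\mathbb E_n-\mathbb E)e_{jl}(X)m_{\theta,\eta}|.$$

The multipliers $A$ and $e_{jl}(X)$ have uniformly bounded $L^2(P)$ norms, and the conditional density of $Y$ is bounded on $[-1,1]$. A $u$-net for the index $\theta D+\eta(V)$ therefore gives brackets of size $C\sqrt u$ for each class. Thus $\log N_{[\,]}(x)\le Cx^{-2/s}$. Since $s>1$, (A.2) gives $\mathbb E\nu_0^2\le C/n$ and $\mathbb E\nu_{jl}^2\le C/n$.

Choose $j_n$ with $n\le2^{j_n}<2n$, and set

$$T_1^2=\nu_0^2+\sum_{j,l}2^{-2j}\nu_{jl}^2,\qquad T_{1/2}^2=\nu_0^2+\sum_{j\le j_n}\sum_l2^{-j}\nu_{jl}^2 .$$

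Then $\mathbb ET_1^2\le C/n$ and $\mathbb ET_{1/2}^2\le C\log n/n$. Put $u_1=Mn^{-1/2}$ and $u_{1/2}=M(\log n/n)^{1/2}$. For a large constant $M$, Markov's inequality shows that $T_\rho\le u_\rho$ for both values of $\rho$ with probability at least $3/4$, uniformly over $\mathcal Q_k$. We work on this event.

*Step 2: The candidate set.* Let

$$\hat R_\rho(\theta,\eta)^2=(\mathbb E_nAm_{\theta,\eta})^2+\sum_{j\le j_n}\sum_l2^{-2j\rho}\big(\mathbb E_ne_{jl}(X)m_{\theta,\eta}\big)^2 .$$

Let $\mathcal H$ contain those $\eta\in\mathcal H_s$ for which some $\theta\in\Theta$ satisfies $\hat R_\rho(\theta,\eta)\le u_\rho$ for both $\rho$. Run the algorithm of Section 7 with $\Theta$, $\mathcal H$ and $\mathcal K_k$, and return zero if $\mathcal H$ is empty.

On our event, $\eta_0\in\mathcal H$. By Bessel's inequality and the bound on the density of $X$, the levels above $j_n$ contribute at most $C/n$ to $[h(\theta,\eta)]_\rho^2$. The triangle inequality and Assumption 4 ii) then give

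$$\|\eta-\eta_0\|_{\lambda,\rho}\le Cu_\rho\qquad\text{for }\eta\in\mathcal H,\ \rho\in\{1/2,1\}.\tag{D.1}$$

By Cauchy–Schwarz, $|\hat\Psi-\Psi|\le\sqrt2\,T_1$ on $\Theta\times\mathcal H_s\times\mathcal K_k$. Hence $|\bar\psi_n|+\zeta_n\le Cn^{-1/2}$.

For $k\ge2$ we have $\chi=0$. For $k=1$, Cauchy–Schwarz, Assumption 4 ii) and (D.1) give

$$\chi\le2\sup_{\eta\in\mathcal H}[S_{\eta_0}(\eta-\eta_0)]_1\le Cn^{-1/2}.$$

*Step 3: The radius of $\mathcal H$.* Take $\eta\in\mathcal H$, put $b=\eta-\eta_0$ and $u=u_{1/2}$, and let $b^{(j)}$ be the level-$j$ part of $b$. Then $\|b^{(j)}\|_\infty\le C2^{-js}$. By (D.1) and the bound on the density of $V$, $\|b^{(j)}\|_2^2\le C2^j\lambda_j^{-2}u^2$. Since $\|f\|_p^p\le\|f\|_\infty^{p-2}\|f\|_2^2$,

$$\|b\|_p\le C\sum_j\min\Big\{\big(2^{-js(p-2)}\,2^j\lambda_j^{-2}u^2\big)^{1/p},\ 2^{-js}\Big\}.\tag{D.2}$$

Consider case i). If $\beta<1$, then $s(p-2)<2a+1$, so the first term in the minimum grows geometrically in $j$. The two terms cross at $2^j=u^{-2/(2s+2a+1)}$. Hence $\|b\|_p^p\le Cu^{2\beta}$.

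If $\beta\ge1$, the first term is at most $Cu^{2/p}$. Hence $\|b\|_p^p\le Cu^2\log^p(1/u)\le Cn^{-1/2}$.

In case ii), split (D.2) at the largest $j$ with $\lambda_j\ge n^{-1/8}$. For this $j$, $2^j$ is of order $(\log n)^{1/a}$. The levels up to $j$ contribute at most a negative power of $n$. The remaining levels contribute at most $C(\log n)^{-s/a}$.

Theorem 3 i) now gives both upper bounds.

### D.2. Lower bound

*Step 1: The first stage.* Let $X$ be uniform on $[0,1]$, and let $V$ have conditional density

$$f(v\mid x)=1+c_2\sum_{j\ge0}\lambda_j\sum_le_{jl}(v)e_{jl}(x).$$

In both cases $\sum_j2^j\lambda_j<\infty$, so $1/2\le f\le3/2$ for small $c_2$. The marginal law of $V$ is uniform. The operator $Kb=\mathbb E[b(V)\mid X]$ fixes constants and multiplies level $j\ge0$ by $c_2\lambda_j$. In particular, it is injective. Let $A$ be an independent uniform sign.

*Step 2: The family of laws.* Fix a large level $j$ and an integer $L\ge1$. Choose $N$ wavelets $e_{jl_1},\dots,e_{jl_N}$ with disjoint supports, where $c2^j\le N\le2^j$. Set

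$$b_i=\frac{c_s}L\,2^{-j(s+1/2)}e_{jl_i},\qquad \bar b=\sum_ib_i,\qquad \eta_\omega=\sum_i\omega_ib_i\quad\text{for }\omega\in\{0,\dots,L\}^N.$$

Every $\eta_\omega$ lies in $\mathcal H_s$.

In case i), let $\Phi(u)=\int_0^u\sin^p(\pi x)\,dx$, a smooth function of period two. In case ii), let $L=1$ and $\Phi(u)=\int_0^ux^k(1-x)^k\,dx$. In both cases the first $k$ derivatives of $\Phi$ vanish at $0,\dots,L$. At these points, $\Phi$ equals $0$ at the even integers and $\Phi(1)>0$ at the odd ones.

Define

$$H(v,t)=c_3\,|\bar b(v)|^p\,\Phi\big(t/\bar b(v)\big),$$

with $H=0$ where $\bar b=0$. For $|t|\le3/2$, the function $H$ and its first $p$ derivatives in $t$ are bounded by $Cc_3$. In case ii), $H$ is a polynomial of degree at most $p$ in $t$. For small $c_3$ and large $j$, Lemma A.2 applies to

$$g_\omega=-2(K\eta_\omega)(X)+A\,\frac{H(V,t)}{f(V\mid X)}.$$

Call the resulting law $P_\omega$. Under it,

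$$h(\theta,\eta)=\tfrac14K(\eta-\eta_\omega)(X)+\tfrac18A\Big\{\theta+\int_0^1H(v,\eta(v))\,dv\Big\}.\tag{D.3}$$

The unique solution is $\eta_0=\eta_\omega$ and $\theta_0=-\int H(v,\eta_\omega(v))\,dv$.

Where $\bar b\ne0$, the ratio $\eta_\omega/\bar b$ lies in $\{0,\dots,L\}$. So the first $k$ derivatives of $H(v,\cdot)$ vanish at $\eta_\omega(v)$. It follows that $S_{\eta_0}=K/4$ and that $A$ is an OR-IV of order $k$.

Assumption 4 i) holds by construction. Assumption 4 ii) follows from $S_{\eta_0}=K/4$ and from

$$\mathbb E[e_{jl}(X)h(\theta,\eta)]=\tfrac14\big(K(\eta-\eta_\omega)\big)_{jl}\qquad\text{at every level.}$$

By (D.3), $\Psi(\theta,\eta_0,\kappa)=(\theta-\theta_0)/8$ for every $\kappa\in\mathcal K_k$, which gives Assumption 4 iii).

Thus $P_\omega\in\mathcal Q_k$ for large $C_0$. The law of $(D,V,Z)$, the operator and the OR-IV do not depend on $\omega$. The variance in (6.2) is $64\cdot\frac14=16$.

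If all $\omega_i$ are even, then $\theta_0=0$. If all are odd, then $\theta_0=-\Delta$, where

$$\Delta=c_3\Phi(1)\int|\bar b|^p\ge c\,(2^{-js}/L)^p.\tag{D.4}$$

*Step 3: Case ii).* Let $j$ be the smallest level with $\lambda_j\le1/n$, so that $2^j\le C(\log n)^{1/a}$. Compare $\omega=(0,\dots,0)$ with $\omega=(1,\dots,1)$. By Lemma A.2 iii), the two product laws are within $C\sqrt n\,\lambda_j\to0$ in total variation. The lower bound follows from (D.4).

*Step 4: Case i).* Let $L=\lceil\log n\rceil$. Under the first prior, the $\omega_i$ are iid Binomial$(L,1/2)$ conditioned to be even. Under the second, they are conditioned to be odd. Since

$$\sum_{r=0}^L(-1)^r\binom Lr r^q=0\qquad\text{for }0\le q<L,$$

the two priors have the same moments below order $L$. Let $d_q$ be the difference between their $q$-th moments of $\omega_i/L$. Then $|d_q|\le1$, and $d_q=0$ for $q<L$.

Let $P_0$ be the law with $\omega=0$. Condition on $X_1,\dots,X_n$, whose law does not depend on $\omega$. Call the support of $b_i$ cell $i$, and recall that $Kb_i=c_2\lambda_jb_i$.

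By Lemma A.2 iii), an observation $t$ with $X_t$ in cell $i$ has likelihood ratio $1+(\omega_i/L)U_t$ relative to $P_0$. The $U_t$ do not depend on $\omega$. Under $P_0$ they are conditionally independent and centered, and $|U_t|\le\bar u=C2^{-j(s+a)}$. Observations outside the cells have likelihood ratio one.

Given the $X_t$, each mixture is a product over the cells. In a cell with $n_i$ observations, the two mixture likelihood ratios differ by

$$\sum_{|\mathcal S|\ge L}d_{|\mathcal S|}\prod_{t\in\mathcal S}U_t,$$

where $\mathcal S$ ranges over subsets of those observations. The products are orthogonal under $P_0$. The difference therefore has squared $L^2$ norm at most $\sum_{q\ge L}\binom{n_i}q\bar u^{2q}$. Moreover,

$$\mathbb E\binom{n_i}q\le\frac{(Cn2^{-j})^q}{q!}.$$

Let $j$ be the smallest level with $Cn2^{-j}\bar u^2\le1$. Then $2^j$ is of order $n^{1/(2s+2a+1)}$. Total variation is subadditive over products. Averaging over the $X_t$ with Jensen's inequality, the distance between the two mixtures is at most

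$$N\Big(\sum_{q\ge L}\frac1{q!}\Big)^{1/2}\le N\Big(\frac2{L!}\Big)^{1/2}.$$

This tends to zero, because $N\le Cn$ and $L!$ grows faster than any power of $n$. By (D.4), $\mathfrak r_n(\mathcal Q_k)\ge c\,n^{-\beta}(\log n)^{-p}$.

*Step 5: The parametric term.* With the same first stage, compare $g=0$ with $g=-A/(9\sqrt n)$. Both laws lie in $\mathcal Q_k$, with $\eta_0=0$, operator $K/4$ and OR-IV $A$. Their values of $\theta_0$ differ by $1/(9\sqrt n)$. By Lemma A.2 iii), their $n$-fold products are within $1/3$ in total variation. $\blacksquare$
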